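# A Short Convergence Proof for Decentralized Variance-Reduced Frank-Wolfe Methods in Continuous DR-Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Xu and Vucetic showed that a network of workers can maximize a monotone continuous DR-submodular function to value $(1-1/e)\mathrm{OPT}-\epsilon$ with $\mathcal O(1/\epsilon)$ communication rounds and $\mathcal O(1/\epsilon^2)$ samples per worker. Their analysis centers on the consensus error of the stochastic gradient estimates. We give a short, self-contained proof that never estimates this quantity. The accumulated sampling noise is small enough without any mixing, so only increments of exact gradients have to be averaged by the network. One identity expresses this and yields the guarantees for both of their methods, with no error term larger than the published one. We use the mean-square smoothness condition that is standard in variance reduction. The original list of assumptions omits it, and we show that the theorems are false without it.

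## 1 Introduction

Continuous DR-submodular functions model diminishing returns in tasks such as budget allocation and recommendation. When the data are held by $K$ workers who communicate only with their neighbors, the problem is

$$\max_{\mathbf x\in\Omega} f(\mathbf x)\triangleq\frac1K\sum_{k=1}^K f^{(k)}(\mathbf x),\qquad f^{(k)}(\mathbf x)=\mathbb E_{\xi\sim\mathcal D^{(k)}}F^{(k)}(\mathbf x;\xi).\tag{1}$$

Here $\Omega$ is compact and convex, each $f^{(k)}$ is monotone and DR-submodular, and only worker $k$ can sample from $\mathcal D^{(k)}$.

The methods of [Mokhtari *et al.*, 2018; Xie *et al.*, 2019] use $\mathcal O(1/\epsilon^3)$ samples for Eq. (1). [Gao *et al.*, 2021] reduced this to $\mathcal O(1/\epsilon^2)$. Their main result, Theorem 2, concerns the gradient-tracking method DeSVRFW-gt. Their Theorem 1 concerns the gossip method DeSVRFW-gp, whose bound retains a constant error.

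Their analysis compares each worker's gradient estimate with the network average of these estimates, and then compares that average with the exact gradients. Sampling noise enters both comparisons. The first is the gradient consensus error, in which sampling and mixing interact, and it takes a separate lemma for each method. This suggests a question: *does the proof need the noisy estimates to be compared with one another at all?*

It does not. Each estimate is a sum of past increments, multiplied by powers of the mixing matrix. We split each increment into its exact value and its noise. The noise terms are orthogonal, and they stay orthogonal under any deterministic mixing. The exact terms are bounded by the triangle inequality. Our contributions are as follows:

- We prove both theorems from one identity, Eq. (12). The argument needs no averaged gradient estimate, no second-moment bound on the full stochastic increments, and no gradient consensus lemma. The noise is estimated once.
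- The resulting bounds imply the published ones term by term and allow smaller batches (Table 1).
- We show that the smoothness hypothesis must cover the sampled gradients as well as their expectations.

| | [Gao *et al.*, 2021] | This paper |
|---|---|---|
| Batch size for $t\ge2$ | $\frac{9R^2T}{\rho^2D^2}$ | any size $\ge\frac{4R^2T}{\rho^2D^2}$ |
| Error, DeSVRFW-gp | $(1-\rho)DG+\frac{3(1-\rho)LDR}{2\rho}$ | $(1-\rho)DG+\frac{(1-\rho)LDR}{\rho}$ |
| Error, DeSVRFW-gt | $\frac{DG}{\rho T}+\frac{\sqrt{12}LD^2+\sqrt{27}LDR}{\rho^2T}$ | $\frac{(1-\rho)DG}{\rho T}+\frac{2(1-\rho)LDR}{\rho^2T}$ |

Table 1: The guarantees after $T$ iterations. All four errors also contain $\frac{LDR}{\rho T}+\frac{\sqrt2LD^2}{T}+\frac{LR^2}{2T}$. The first batch has the same size in both columns.

## 2 Related Work

**Continuous DR-submodular maximization.** The ratio $1-1/e$ comes from the continuous greedy argument [Calinescu *et al.*, 2011; Bian *et al.*, 2017], which we reproduce at the start of Section 5. On a single machine, $\mathcal O(1/\epsilon^2)$ samples suffice [Hassani *et al.*, 2019; Zhang *et al.*, 2020]. The recursive gradient estimator and its martingale analysis are due to [Nguyen *et al.*, 2017; Fang *et al.*, 2018]. [Yurtsever *et al.*, 2019] combined this estimator with Frank-Wolfe steps.

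**Decentralized optimization.** [Wai *et al.*, 2017] analyzed decentralized Frank-Wolfe with tracked exact gradients as an inexact centralized method, and we adopt that viewpoint. [Mokhtari *et al.*, 2018] introduced decentralized continuous greedy, and the first bound in our Lemma 1 is essentially their Lemma 4. [Xie *et al.*, 2019] added gradient tracking.

The closest analyses are those of [Gao *et al.*, 2021] and, for finite-sum minimization, [Jiang *et al.*, 2022, Proposition IV.2]. Both bound the error of the averaged estimate and the gradient consensus error separately. Our description of the former rests on the outline in its Section 5; we have not seen its supplementary material.

Unrolling a tracking recursion and collecting the noise terms is a known device in unconstrained optimization [Koloskova *et al.*, 2021]. In that setting, [Alghunaim, 2026] removes the stochastic increments from the recursion by a change of variables. The individual tools below are therefore standard. What we add is the decomposition that makes the gradient consensus analysis unnecessary for Eq. (1).

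## 3 Preliminaries

Let $\mathcal X\subset\mathbb R_+^d$ be a product of nondegenerate compact intervals with $\Omega\subseteq\mathcal X$. Vector inequalities and the maximum $\vee$ are taken coordinatewise.

**Definition 1.** *A differentiable function $h:\mathcal X\to\mathbb R_+$ is **DR-submodular** if $\mathbf x\le\mathbf y$ implies $\nabla h(\mathbf x)\ge\nabla h(\mathbf y)$. It is **monotone** if $\mathbf x\le\mathbf y$ implies $h(\mathbf x)\le h(\mathbf y)$, or equivalently if $\nabla h\ge\mathbf 0$.*

Every $f^{(k)}$, and hence $f$, is nonnegative, monotone and DR-submodular. Let $\mathbf x^*$ solve Eq. (1). The stochastic gradients are unbiased, so the noise

$$\mathbf n^{(k)}(\mathbf x;\xi)=\nabla F^{(k)}(\mathbf x;\xi)-\nabla f^{(k)}(\mathbf x)$$

has mean zero. Put $J=\frac1K\mathbf 1\mathbf 1^\top$. The constants below are positive, and Assumptions 3-5 hold for all $k$ and all $\mathbf x,\mathbf y\in\mathcal X$.

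**Assumption 1.** *The mixing matrix $W=[w_{kj}]\in\mathbb R_+^{K\times K}$ is symmetric and doubly stochastic, with $\|W-J\|_2\le1-\rho$ and $\rho\in(0,1]$.*

**Assumption 2.** *All $\mathbf u,\mathbf u'\in\Omega$ satisfy $\|\mathbf u-\mathbf u'\|\le D$ and $\|\mathbf u\|\le R$.*

**Assumption 3.**

*(a) $\|\nabla f^{(k)}(\mathbf x)-\nabla f^{(k)}(\mathbf y)\|\le L\|\mathbf x-\mathbf y\|$.*

*(b) $\mathbb E\|\mathbf n^{(k)}(\mathbf x;\xi)-\mathbf n^{(k)}(\mathbf y;\xi)\|^2\le L^2\|\mathbf x-\mathbf y\|^2$.*

**Assumption 4.** *$\mathbb E\|\nabla F^{(k)}(\mathbf x;\xi)\|\le G$. In particular, $\|\nabla f^{(k)}(\mathbf x)\|\le G$.*

**Assumption 5.** *$\mathbb E\|\mathbf n^{(k)}(\mathbf x;\xi)\|^2\le\sigma^2$.*

Both parts of Assumption 3 follow from the mean-square smoothness condition of [Fang *et al.*, 2018],

$$\mathbb E\|\nabla F^{(k)}(\mathbf x;\xi)-\nabla F^{(k)}(\mathbf y;\xi)\|^2\le L^2\|\mathbf x-\mathbf y\|^2.$$

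[Gao *et al.*, 2021] take their estimator from that work but print only part (a). Section 6 shows that their theorems fail under (a) alone, so we read their smoothness hypothesis as including (b).

## 4 Decentralized Stochastic Variance-Reduced Frank-Wolfe Methods

We recall the two methods of [Gao *et al.*, 2021]. All workers start from a common point $\mathbf x_1$, with $\mathbf v_0^{(k)}=\mathbf y_0^{(k)}=\mathbf 0$. For $t=1,\dots,T$, worker $k$ performs three steps.

1. It draws a fresh batch $S_t^{(k)}$ of independent samples. With $\nabla F^{(k)}(\cdot\,;S)$ denoting the batch average, it sets $\mathbf v_1^{(k)}=\nabla F^{(k)}(\mathbf x_1;S_1^{(k)})$ and, for $t\ge2$,
$$\mathbf v_t^{(k)}=\mathbf v_{t-1}^{(k)}+\nabla F^{(k)}(\mathbf x_t^{(k)};S_t^{(k)})-\nabla F^{(k)}(\mathbf x_{t-1}^{(k)};S_t^{(k)}).\tag{2}$$
2. It forms a gradient estimate $\mathbf y_t^{(k)}$ by Eq. (5) or Eq. (7), depending on the method.
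3. It updates
$$\mathbf u_t^{(k)}\in\arg\max_{\mathbf u\in\Omega}\langle\mathbf y_t^{(k)},\mathbf u\rangle,\qquad\mathbf x_{t+1}^{(k)}=\sum_jw_{kj}\mathbf x_t^{(j)}+\frac1T\mathbf u_t^{(k)}.\tag{3}$$

Ties are broken by any measurable rule, and a bar denotes the average over workers. We allow any $\mathbf x_1$ for which the iterates stay in $\mathcal X$, as they must for the methods to be defined. For the usual start $\mathbf x_1=\mathbf 0\in\mathcal X$ this is automatic: convexity and induction give $\mathbf x_{t+1}^{(k)}\in\frac tT\Omega$, and in particular $\bar{\mathbf x}_{T+1}\in\Omega$.

The batch sizes are fixed in advance and satisfy

$$|S_1^{(k)}|\ge b_1\triangleq\frac{\sigma^2T^2}{L^2D^2},\qquad|S_t^{(k)}|\ge b_2\triangleq\frac{4R^2T}{\rho^2D^2}\quad(t\ge2).\tag{4}$$

This includes the original choice of $b_1$ and $\frac94b_2$.

### 4.1 The Gossip-based Method

DeSVRFW-gp averages the neighbors' current estimators:

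$$\mathbf y_t^{(k)}=\sum_jw_{kj}\mathbf v_t^{(j)}.\tag{5}$$

**Theorem 1.** *Suppose that Assumptions 1-5 and Eq. (4) hold. Then DeSVRFW-gp satisfies*

$$\mathbb Ef(\bar{\mathbf x}_{T+1})\ge\Big(1-\frac1e\Big)f(\mathbf x^*)-\frac{LDR}{\rho T}-\frac{\sqrt2LD^2}{T}-\frac{LR^2}{2T}-(1-\rho)D\Big(G+\frac{LR}{\rho}\Big).\tag{6}$$

### 4.2 The Gradient-Tracking-based Method

DeSVRFW-gt adds the latest increment to the previous estimate before averaging:

$$\mathbf y_t^{(k)}=\sum_jw_{kj}\big(\mathbf y_{t-1}^{(j)}+\mathbf v_t^{(j)}-\mathbf v_{t-1}^{(j)}\big).\tag{7}$$

**Theorem 2.** *Suppose that Assumptions 1-5 and Eq. (4) hold. Then DeSVRFW-gt satisfies*

$$\mathbb Ef(\bar{\mathbf x}_{T+1})\ge\Big(1-\frac1e\Big)f(\mathbf x^*)-\frac{LDR}{\rho T}-\frac{\sqrt2LD^2}{T}-\frac{LR^2}{2T}-\frac{(1-\rho)D}{\rho T}\Big(G+\frac{2LR}{\rho}\Big).\tag{8}$$

**Remark 1.** The error in Eq. (8) is at most $\epsilon$ for some $T=\mathcal O(1/\epsilon)$. With the smallest admissible batches, each worker draws $\lceil b_1\rceil+(T-1)\lceil b_2\rceil=\mathcal O(1/\epsilon^2)$ samples.

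**Remark 2.** The original theorems leave the expectation implicit. The original pseudocode for DeSVRFW-gt also stops after $T-1$ updates, although its analysis sums over $T$ updates. We follow the analysis. If $R\le D$, as one may assume when $\mathbf 0\in\Omega$, the published bound holds for $\bar{\mathbf x}_T$ too. Indeed, the last update gains at most $GR/T\le DG/T$, and $\frac{(1-\rho)DG}{\rho T}+\frac{DG}T=\frac{DG}{\rho T}$.

## 5 Main Proof

Let $X_t,U_t,V_t,Y_t$ be the $K\times d$ matrices whose rows are the workers' vectors. For a random $K\times d$ matrix $A$, define the Hilbert space norm

$$\|A\|_{\rm rms}=\Big(\frac1K\,\mathbb E\|A\|_F^2\Big)^{1/2}.$$

It satisfies $\|MA\|_{\rm rms}\le\|M\|_2\|A\|_{\rm rms}$ for deterministic $M$. Write

$$\lambda=1-\rho,\qquad r=\frac R{\rho T},\qquad\mathbf g_t=\nabla f(\bar{\mathbf x}_t),\qquad\eta_t=\|Y_t-\mathbf 1\mathbf g_t^\top\|_{\rm rms}.$$

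Assumption 1 gives $\|W\|_2\le1$ and $WJ=JW=J^2=J$. Hence, for $m\ge1$, the matrix $W^m-J=(W-J)^m$ has norm at most $\lambda^m$.

The continuous greedy argument reduces both theorems to a bound on $\eta_t$:

$$\mathbb Ef(\bar{\mathbf x}_{T+1})\ge\Big(1-\frac1e\Big)f(\mathbf x^*)-\frac{LR^2}{2T}-\frac DT\sum_{t=1}^T\eta_t.\tag{9}$$

*Proof of Eq. (9).* Put $\delta_t=f(\mathbf x^*)-f(\bar{\mathbf x}_t)$ and $\mathbf p=(\mathbf x^*\vee\bar{\mathbf x}_t)-\bar{\mathbf x}_t$, so that $\mathbf 0\le\mathbf p\le\mathbf x^*$. Monotonicity, DR-submodularity and $\mathbf g_t\ge\mathbf 0$ give, in turn,

$$\delta_t\le f(\bar{\mathbf x}_t+\mathbf p)-f(\bar{\mathbf x}_t)=\int_0^1\langle\nabla f(\bar{\mathbf x}_t+\theta\mathbf p),\mathbf p\rangle\,d\theta\le\langle\mathbf g_t,\mathbf p\rangle\le\langle\mathbf g_t,\mathbf x^*\rangle.$$

By the choice of $\mathbf u_t^{(k)}$,

$$\langle\mathbf g_t,\mathbf x^*-\mathbf u_t^{(k)}\rangle\le\langle\mathbf g_t-\mathbf y_t^{(k)},\mathbf x^*-\mathbf u_t^{(k)}\rangle\le D\|\mathbf g_t-\mathbf y_t^{(k)}\|.$$

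Averaging over $k$, taking expectations and using Cauchy-Schwarz, we get $\mathbb E\langle\mathbf g_t,\bar{\mathbf u}_t\rangle\ge\mathbb E\delta_t-D\eta_t$. Since $\bar{\mathbf x}_{t+1}=\bar{\mathbf x}_t+\bar{\mathbf u}_t/T$ and $f$ is $L$-smooth,

$$\mathbb E\delta_{t+1}\le\mathbb E\delta_t-\frac1T\mathbb E\langle\mathbf g_t,\bar{\mathbf u}_t\rangle+\frac{LR^2}{2T^2}\le\Big(1-\frac1T\Big)\mathbb E\delta_t+\frac{D\eta_t}T+\frac{LR^2}{2T^2}.$$

Iterate this inequality and use $(1-1/T)^T\delta_1\le(1-1/T)^Tf(\mathbf x^*)\le f(\mathbf x^*)/e$. ∎

To bound $\eta_t$, we need to know that the iterates stay together and move slowly.

**Lemma 1.** *For $1\le t\le T$, we have $\|X_t-JX_t\|_{\rm rms}\le r$ and $\|X_{t+1}-X_t\|_{\rm rms}\le2r$.*

*Proof.* The first bound holds at $t=1$ because $X_1=JX_1$. If it holds at $t$, then

$$X_{t+1}-JX_t=(W-J)(X_t-JX_t)+U_t/T$$

has norm at most $\lambda r+\rho r=r$. The triangle inequality gives the second bound at $t$. Multiplying the display by the orthogonal projection $I-J$ gives the first bound at $t+1$. ∎

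Now fix $t$. Eq. (5) reads $Y_t=WV_t$, and Eq. (7) reads $Y_t=W(Y_{t-1}+V_t-V_{t-1})$. Thus the methods differ only in how many times each increment has been mixed:

$$Y_t=\sum_{s=1}^tW^{m_s}(V_s-V_{s-1}),\qquad m_s=\begin{cases}1&\text{for DeSVRFW-gp},\\t-s+1&\text{for DeSVRFW-gt}.\end{cases}\tag{10}$$

**Lemma 2.** *For both methods and $1\le t\le T$,*

$$\eta_t\le\frac{\sqrt2LD}T+\Big(\lambda^{m_1}G+2Lr\sum_{s=2}^t\lambda^{m_s}\Big)+Lr.\tag{11}$$

*Proof.* Let $H_s$ have rows $\nabla f^{(k)}(\mathbf x_s^{(k)})$, with $H_0=0$, and let $\widehat H_t$ have rows $\nabla f^{(k)}(\bar{\mathbf x}_t)$. Split each increment into its exact value and its noise:

$$V_s-V_{s-1}=\Delta_s+N_s,\qquad\Delta_s=H_s-H_{s-1}.$$

Since $\sum_{s\le t}\Delta_s=H_t$ and $J\widehat H_t=\mathbf 1\mathbf g_t^\top$, Eq. (10) becomes

$$\boxed{\;Y_t-\mathbf 1\mathbf g_t^\top=\sum_{s=1}^tW^{m_s}N_s+\sum_{s=1}^t(W^{m_s}-J)\Delta_s+J(H_t-\widehat H_t).\;}\tag{12}$$

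The three terms on the right give the three terms of Eq. (11).

For the last two, Assumptions 3(a) and 4 and Lemma 1 give

$$\|\Delta_1\|_{\rm rms}\le G,\qquad\|\Delta_s\|_{\rm rms}\le2Lr\quad(s\ge2),\qquad\|H_t-\widehat H_t\|_{\rm rms}\le Lr.$$

We then apply the triangle inequality with $\|W^{m_s}-J\|_2\le\lambda^{m_s}$ and $\|J\|_2=1$.

For the first term, row $k$ of $N_1$ is a batch average of $\mathbf n^{(k)}(\mathbf x_1;\xi)$. By Eq. (2), row $k$ of $N_s$ for $s\ge2$ is a batch average of $\mathbf n^{(k)}(\mathbf x_s^{(k)};\xi)-\mathbf n^{(k)}(\mathbf x_{s-1}^{(k)};\xi)$. Condition on all samples drawn before iteration $s$. The iterates in these expressions are then fixed, and the summands in each batch are independent with mean zero. Assumptions 5 and 3(b), Eq. (4) and Lemma 1 therefore give

$$\|N_1\|_{\rm rms}^2\le\frac{\sigma^2}{b_1}=\frac{L^2D^2}{T^2},\qquad\|N_s\|_{\rm rms}^2\le\frac{L^2\|X_s-X_{s-1}\|_{\rm rms}^2}{b_2}\le\frac{4L^2r^2}{b_2}=\frac{L^2D^2}{T^3}.$$

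Because $W$ is deterministic, the matrices $W^{m_s}N_s$ are martingale differences and hence orthogonal. So

$$\Big\|\sum_{s=1}^tW^{m_s}N_s\Big\|_{\rm rms}^2=\sum_{s=1}^t\|W^{m_s}N_s\|_{\rm rms}^2\le\sum_{s=1}^t\|N_s\|_{\rm rms}^2\le\frac{2L^2D^2}{T^2}.\qquad∎$$

*Proof of Theorems 1 and 2.* For DeSVRFW-gp, the bracket in Eq. (11) equals $\lambda G+2\lambda Lr(t-1)$. Its average over $t=1,\dots,T$ is at most $\lambda(G+LR/\rho)$.

For DeSVRFW-gt, the bracket is at most $\lambda^tG+2\lambda Lr/\rho$, because $\sum_{m\ge1}\lambda^m=\lambda/\rho$. Its average is at most $\frac\lambda{\rho T}(G+2LR/\rho)$.

Substituting into Eq. (9) gives Eq. (6) and Eq. (8). ∎

## 6 An Example on the Smoothness Assumption

This section explains our reading of Assumption 3. The proof above does not depend on it.

**Proposition 1.** *If Assumption 3(b) is dropped, both published bounds in Table 1 can fail with the published batch sizes.*

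*Proof.* Fix $K\ge2$ and take $W=J$, $\mathcal X=\Omega=[0,1]$, $x_1=0$ and $\rho=L=D=R=1$. Let $T$ be a multiple of $10$, and put $\sigma=T/10$ and $G=1+\sigma$. Every worker samples independently from

$$F(x;\xi)=x+\sigma\xi\int_0^x\min\{Tz,1\}\,dz,\qquad\xi\sim\mathcal N(0,1).$$

Then $f^{(k)}(x)=x$, and all assumptions other than 3(b) hold. In both methods the workers share one iterate $x_t$ and one estimate $y_t=\bar v_t$.

There is no noise at $0$, so $y_1=1$ and $x_2=1/T$. The second batches have size $9T$, so $y_2$ is Gaussian with mean $1$ and variance $T/(900K)$. If $y_2<0$, then $u_2=0$ and $x_3=x_2$. Eq. (2) then gives $y_3=y_2$, and by induction the iterate never moves again. Hence

$$\mathbb Ef(x_{T+1})\le\frac1T+\Pr(y_2\ge0)\longrightarrow\frac12\qquad(T\to\infty).$$

The published lower bounds tend to $1-1/e$ for DeSVRFW-gp and to $1-1/e-1/10>0.53$ for DeSVRFW-gt. Both fail for large $T$. ∎

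## 7 Conclusions

The guarantees for DeSVRFW-gp and DeSVRFW-gt both follow from the continuous greedy inequality, a one-step induction on the iterates, and Eq. (12). The spectral gap is needed to mix the iterates and the exact gradient increments. For the sampling noise, it is enough that mixing does not amplify it. Treating the noise in this way removes the gradient consensus analysis, and the term $\sqrt{12}LD^2/(\rho^2T)$ of the published bound no longer appears.
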